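# A Game Between Two Arbitrary Dubins Cars: A Sharp Criterion for Evading Every Conic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose sensor is fixed to its body has to steer in order to keep a target in view. This work asks how much faster or more agile than the target the robot must be. We consider two Dubins cars with arbitrary speeds and turning radii, modeled as points on a plane without obstacles. The pursuer sees a semi-infinite cone of half-angle $\alpha<\pi$ about its heading. Suppose that the evader is at least as fast as the pursuer and has at least *half* of its lateral acceleration. We prove that the evader then escapes from every sufficiently distant state, however narrow the blind region is, in a time that is optimal up to an additive constant. If either condition fails, a pursuer with a wide enough cone keeps it in view forever from every sufficiently distant state. We also determine the pairs of cars for which the evader escapes every cone from every state. Finally, for an evader $k\ge1$ times as fast as the pursuer, we show that the acceleration ratio the pursuer needs at long range is asymptotic to $C_k\alpha^{-2-1/k}$ as $\alpha\to0$, with an explicit constant $C_k$.

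## 1 Introduction

When a vehicle watches a target through a body-fixed sensor, one control decides both where it goes and where it looks. If the vehicle cannot stop, a hostile target can exploit this by driving toward it and slipping behind it. A designer therefore needs to know which combinations of speed, turning radius and field of view allow permanent surveillance.

Ruiz [1] posed this problem as a differential game between two identical Dubins cars with a convex conic sensor. He computed the time-optimal strategies near the end of the game by Isaacs' method [2]. The barrier obtained in this way does not enclose a region, so the winner was left undecided.

We study the decision problem for two arbitrary cars, and we allow nonconvex cones. The model for an answer is Cockayne's theorem on capture [3]. It says that one car can catch another from every state if and only if it is strictly faster and has at least the same lateral acceleration. We prove a counterpart for surveillance, in which the critical ratio of accelerations is two.

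The factor two has a geometric explanation. To sidestep an approaching evader and still face it as it passes, the pursuer must turn away and then turn back. Meanwhile the evader can keep turning in one direction. A heading that goes out and back at unit rate is a rearrangement of a heading that increases at half that rate. At equal speeds, the two maneuvers therefore produce the same lateral displacement. We develop this observation into global strategies for both players, without constructing the barrier.

Section 2 reviews earlier work and lists the contributions. Section 3 defines the game, and Section 4 collects some elementary maneuvers. Sections 5 and 6 construct the strategies of the evader and the pursuer. Section 7 proves the criterion, Section 8 treats narrow cones, and Section 9 concludes.

## 2 Related work

The game of two cars is due to Isaacs [2]. Cockayne [3] found the criterion for point capture quoted above, and Merz [4] analyzed capture between identical cars. Greenfeld [5] studied surveillance between identical cars with a circular detection region. In these games the outcome depends on the distance between the players, whereas in ours it depends on the bearing.

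Lewin and Olsder [6] studied conic surveillance with a Dubins pursuer and an omnidirectional evader. Ruiz recently treated convex cones carried by a Reeds–Shepp car [7, 8] and by a differential-drive robot [9], also against an omnidirectional evader. In [7–9] the evader escapes from every state exactly when it is faster. An omnidirectional evader has unbounded acceleration, so no acceleration threshold arises in those games.

Olsder and Breakwell [10] and Merz and Hague [11] used barrier constructions to study planar dogfights between two cars. Morbidi, Bullo and Prattichizzo [12] gave sufficient conditions for a follower to keep a leader visible near a nominal formation.

The closest work is [1]. It concerns identical cars, half-angles below $\pi/2$, and states near termination. We know of no earlier necessary and sufficient condition on two cars for escape from every conic sensor.

Two of our tools come from classical guidance theory [13]. The evader's law is a modification of parallel navigation. The function $J$ of Section 8 is a power of the first integral of pure pursuit.

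### 2.1 Contributions

Let $k$ be the evader's speed divided by the pursuer's. Let $\mu$ be the pursuer's maximal lateral acceleration divided by the evader's.

- The evader escapes every cone from all distant states if and only if $k\ge1$ and $\mu\le2$. In that case the optimal escape time from distance $r$ is $r/(k+\cos\alpha)+O(1)$ in normalized units (Theorem 1).
- The evader escapes every cone from all states if and only if either $k>1$ and $\mu\le2$, or $k=1$ and $\mu<1$ (Corollary 1).
- For fixed $k\ge1$ and $\alpha\to0$, the winner at long range changes at $\mu\sim C_k\alpha^{-2-1/k}$ (Theorem 2). For equal speeds this is $\frac{27\sqrt3}{8}\alpha^{-3}$.

## 3 Problem definition

The cars have constant speeds $V_p,V_e$ and minimal turning radii $R_p,R_e$. Their maximal lateral accelerations are $a_p=V_p^2/R_p$ and $a_e=V_e^2/R_e$. We put $k=V_e/V_p$ and $\mu=a_p/a_e$, and choose units in which $V_p=R_p=1$. Then

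$$
\begin{aligned}
\dot x_p&=\cos\theta_p,&\dot y_p&=\sin\theta_p,&\dot\theta_p&=u,&|u|&\le1,\\
\dot x_e&=k\cos\theta_e,&\dot y_e&=k\sin\theta_e,&\dot\theta_e&=v,&|v|&\le q=1/(k\mu).
\end{aligned}
$$

Let $(x,y)$ be the evader's position in the pursuer's frame, with $x$ pointing forward and $y$ to the left. With $\Theta=\theta_e-\theta_p$,

$$
\dot x=k\cos\Theta-1+uy,\qquad \dot y=k\sin\Theta-ux,\qquad \dot\Theta=v-u. \tag{1}
$$

Write $(x,y)=r(\cos\phi,\sin\phi)$. The evader's *lead angle* $\chi=\Theta-\pi-\phi$ vanishes when it points at the pursuer. If $\omega$ is the angular velocity of the line of sight, then

$$
\dot r=-\cos\phi-k\cos\chi,\qquad \omega=\frac{\sin\phi-k\sin\chi}{r},\qquad \dot\phi=\omega-u,\qquad \dot\chi=v-\omega. \tag{2}
$$

The game is symmetric under the reflection that changes the signs of $y,\Theta,\phi,\chi,u,v$.

The detection region is the closed cone $|\phi|\le\alpha$, including its apex, where $0<\alpha<\pi$. All initial states lie in it. As in [1], the cars are points and may occupy the same position. The escape time $t_f$ is the infimum of the times at which the evader is outside the cone.

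A *strategy* uses only the present and past states. It runs through a sequence of stages, finitely many in any bounded time interval. In each stage it applies a control chosen in advance, a continuous feedback, or a relay such as $u=\operatorname{sgn}y$. Relays are understood in Filippov's sense [14], with $\operatorname{sgn}0=[-1,1]$.

The evader *wins* if some strategy gives $t_f<\infty$ for every measurable pursuer control and every resulting solution. The pursuer *wins* if some strategy gives $t_f=\infty$ in the same sense. Two such strategies can be played against each other, so at most one player wins from a given state.

## 4 Terminal conditions and long-range maneuvers

The evader can leave through a boundary ray or through the apex. At $r=0$, equation (1) gives $(\dot x,\dot y)=(k\cos\Theta-1,\,k\sin\Theta)$ for all controls. A meeting with $\Theta=\pi$ is therefore an immediate escape for every $\alpha<\pi$. For $\alpha<\pi/2$, so is any meeting with $\cos\Theta\le0$.

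At long range each player controls its own angle.

**Lemma 1.**

*(a) While $r\ge2(k+1)$, the pursuer can move $\phi$ monotonically to any value in $[-\alpha,\alpha]$, at rate at least $1/2$. It can hold $\phi$ constant while $|\omega|\le1$.*

*(b) Let $g$ be continuous with $|g|\le\pi/4$. If $r\ge 11(k+1)/(2q)$, then within time $11/(2q)$ the evader can either escape or reach $\chi=g(\phi)$ with $r>0$. It can hold $\chi=0$ while $|\sin\phi|\le qr$.*

*Proof.* The holding controls are $u=\omega$ and $v=\omega$. The rest of (a) follows from $|\omega|\le(k+1)/r$.

For (b), take $|\chi|\le\pi$ and let the evader turn at full rate in the direction of $g(\phi)-\chi$. In time $7\pi/(4q)<11/(2q)$ the relative position moves by less than its initial length. So the line of sight turns by less than $\pi/2$, and $\chi$ changes by more than $5\pi/4$. Hence $\chi$ crosses $g(\phi)$. ∎

## 5 Motion strategy of the evader

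In this section $k\ge1$ and $\mu\le2$. The evader may limit its turn rate, so we take $q=1/(2k)$. Leaving a cone implies leaving every narrower cone, so we take $\alpha=\pi-\varepsilon$ with $0<\varepsilon\le\pi/2$. We follow the play while $r>0$ and $|\phi|\le\alpha$, and continue all angles continuously.

### 5.1 The strategy

Put

$$
\tau(\phi)=\arcsin(\sin\phi),\qquad \eta=q\,\tau(\phi)-\chi .
$$

The function $\tau$ is 1-Lipschitz, and

$$
k\,|\sin(q\tau(\phi))|\le\tfrac12|\tau(\phi)|\le\tfrac\pi4|\sin\phi|. \tag{3}
$$

For small angles, $\eta=0$ means that the evader takes half of the lead required for a collision course.

The play starts with $\eta=0$, and the evader applies the relay $v=q\operatorname{sgn}\eta$. The relay need not keep $\eta$ at zero. An *excursion* is a maximal time interval on which $\eta\ne0$. We describe excursions with $\eta>0$; the others are their reflections.

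For an excursion that begins at $t_0$, set

$$
\lambda(t)=\int_{t_0}^t\omega,\qquad \theta=\phi-\lambda,\qquad \xi=\chi+\lambda .
$$

The angles $\theta$ and $\xi$ measure the two headings from the line of sight at time $t_0$. They satisfy $\dot\theta=-u$ and $\dot\xi=v$. By (2), for every constant $c$,

$$
\frac{d}{dt}\big[r\cos(\lambda-c)\big]=-\cos(\theta+c)-k\cos(\xi-c). \tag{4}
$$

Define also

$$
M=r\cos\chi+1-\sin(\phi+\chi)-k\left(\phi+\chi-\tfrac\pi2\right).
$$

During the excursion, two rules override the relay.

- **(R1)** When $\xi$ reaches $\pi/2$, the evader goes straight until the excursion ends.
- **(R2)** When $\chi=0$ and $M\le0$, the evader goes straight forever.

Since $|\xi(t_0)|\le\pi/4$, applications of (R1) are at least $\pi/(4q)$ apart. These rules therefore define a strategy.

### 5.2 The rearrangement argument

The next lemma shows that the pursuer cannot turn back to the initial line of sight during an excursion.

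**Lemma 2.** *An excursion with $\eta>0$ has $\phi(t_0)\ge0$. Throughout it, up to any application of (R2), we have $\lambda>0$, $\theta>0$, and*

$$
|\chi|\le\phi,\qquad r\omega\ge\left(1-\tfrac\pi4\right)\sin\phi>0. \tag{5}
$$

*Proof.* Let $s_0=\tau(\phi(t_0))$ and use the clock $s=s_0+t-t_0$. Then $\xi=\min\{qs,\pi/2\}$ and $\tau(\theta)\le s$. While the evader turns,

$$
0<\eta=q\tau(\theta+\lambda)-qs+\lambda\le q|\lambda|+\lambda ,
$$

so $\lambda>0$. Under (R1) we have $\lambda=\pi/2-\chi>\pi/4$. It follows that $\omega(t_0)\ge0$, and then (3) gives $\phi(t_0)\ge0$.

Suppose that $\theta=0$ at a clock value $s^*>s_0$. On $[0,s^*]$ define

$$
A(s)=\min\{s,\ s^*-s,\ \pi/2\},\qquad B(s)=\min\{s/2,\ \pi/2\}.
$$

On $[s_0,s^*]$ we have $\tau(\theta)\le A$, so $\sin\theta\le\sin A$. We also have $k\sin\xi\ge\sin B$, because $k\sin(z/k)\ge\sin z$ for $0\le z\le\pi/2$. Taking $c=\pi/2$ in (4) gives, at $s^*$,

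$$
r\sin\lambda\le\int_{s_0}^{s^*}(\sin A-\sin B)\,ds. \tag{6}
$$

For $0\le z<\pi/2$, both $\{A\le z\}$ and $\{B\le z\}$ have measure $\min\{2z,s^*\}$. Hence $\sin A-\sin B$ has integral zero over $[0,s^*]$. It is nonnegative before $2s^*/3$ and nonpositive afterwards. So the right side of (6) is at most zero.

Thus $\theta$ cannot vanish while $0<\lambda<\pi$. If it were negative there, then $\phi(t_0)=0$, and $r\sin\lambda$ would decrease just after $t_0$. So $\theta>0$, and $\lambda=\phi-\theta<\alpha$ never reaches $\pi$.

Finally, $-\phi<-\lambda\le\chi<q\tau(\phi)$. Together with (3), this gives (5). ∎

### 5.3 The final run

The *final run* begins when (R2) is applied, or when (R1) is in force and $\chi\le0$.

**Lemma 3.** *During the final run, $\chi\le0$, $\phi>\pi/2$ and (5) hold, so $\eta$ does not return to zero. A final run that begins at distance $r_s$ lasts at most $r_s\exp(\pi(k+1)/\sin\alpha)$.*

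*Proof.* Under (R1), Lemma 2 shows that $\chi$ decreases and that $\phi>\lambda=\pi/2-\chi$.

Under (R2) we have $v=0$, and (2) gives

$$
\dot M=-(1-u)\big(k+\cos(\phi+\chi)\big)\le0 .
$$

The function $1-\sin z-k(z-\pi/2)$ is decreasing and vanishes at $\pi/2$. So, while $\cos\chi>0$, the inequality $M\le0$ forces $\phi+\chi>\pi/2$. This keeps $\chi$ above $\pi/2-\alpha>-\pi/2$. It also gives $\dot\chi<0$ whenever $\chi=0$. Therefore $-\pi/2<\chi\le0$ and $\phi>\pi/2$, which imply (5).

In both cases,

$$
\dot\chi=-\omega\le-\frac{\sin\alpha}{r_s+(k+1)t},
$$

where $t$ is measured from the start of the run. Since $\chi>-\pi$, integration gives the time bound. ∎

### 5.4 Progress during an excursion

The distance may grow while $\chi<0$. The next lemma prevents the pursuer from profiting from this repeatedly.

**Lemma 4.** *In an excursion with $\eta>0$, suppose that the evader turns throughout $[t_0,t_2]$, where $t_2>t_0$ and $\chi(t_2)=0$. Then $r(t_2)\le r(t_0)$ or $M(t_2)\le0$.*

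*Proof.* Write $r_0=r(t_0)$ and $r_2=r(t_2)$. Let $\Lambda=\lambda(t_2)=\xi(t_2)\in(0,\pi/2]$. Put $\psi=\pi-\theta\in(0,\pi]$ and $\gamma=\psi(t_2)-\Lambda=\pi-\phi(t_2)\in(0,\pi)$. By (4),

$$
r_2\cos(\Lambda-c)-r_0\cos c=\int_{t_0}^{t_2}\big[\cos(\psi-c)-k\cos(\xi-c)\big]\,dt. \tag{7}
$$

Suppose first that $\psi>\Lambda$ throughout, and take $c=\Lambda/2$. Then $|\xi-c|\le c<\psi-c\le\pi$, so the integrand is nonpositive and $r_2\le r_0$.

Otherwise $\psi=\Lambda$ at some time, and hence $t_2-t_0\ge\gamma$. Let $h(z)=z-\sin z$ for $z\ge0$ and $h(z)=0$ for $z\le0$. This function is convex on $(-\infty,\pi]$.

The value $\psi(t_0)$ is $s_0$ or $\pi-s_0$, so $|\psi(t_0)-\Lambda|\ge\Lambda-s_0$. Since $|\dot\psi|\le1$,

$$
\int\big(1-\cos(\psi-\Lambda)\big)\,dt\ge h(\Lambda-s_0)+h(\gamma).
$$

For the evader, convexity of $h$ gives

$$
\int\big(1-\cos(\xi-\Lambda)\big)\,dt=2k\,h(\Lambda-qs_0)\le h(\Lambda-s_0)+(2k-1)h(\Lambda).
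$$

Moreover,

$$
\int\cos(\xi-\Lambda)\,dt=2k\sin\frac{t_2-t_0}{2k}\ge2\sin\frac\gamma2 .
$$

Inserting these three estimates in (7) with $c=\Lambda$ yields

$$
N:=r_2+h(\gamma)+2(k-1)\sin\frac\gamma2\ \le\ r_0\cos\Lambda+(2k-1)h(\Lambda).
$$

Assume $r_2>r_0$, so that $r_0<N$. The ratio $h(z)/(1-\cos z)$ increases on $(0,\pi)$, because the ratio of the derivatives is $\tan(z/2)$. Hence

$$
N\le\frac{(2k-1)h(\Lambda)}{1-\cos\Lambda}\le\left(\tfrac\pi2-1\right)+(k-1)(\pi-2).
$$

Since $\sqrt2>\pi-2$, this forces $\gamma<\pi/2$. Consequently $\gamma-2\sin(\gamma/2)\le\pi/2-\sqrt2$, and

$$
M(t_2)=N+(k-1)\left(\gamma-2\sin\frac\gamma2\right)+1-\frac{k\pi}2\le(k-1)(\pi-2-\sqrt2)\le0 .\qquad∎
$$

### 5.5 Termination

**Proposition 1.** *Let $k\ge1$ and $\mu\le2$. From every state with $\eta=0$ and $0<r\le D$, the strategy above gives an escape within a time that depends only on $k$, $\alpha$ and $D$.*

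*Proof.* Whenever $\chi$ lies between $0$ and $q\tau(\phi)$,

$$
\dot r\le-\cos\phi-\cos\frac{\tau(\phi)}2\le-c_0,\qquad c_0=\cos\frac\varepsilon2-\cos\varepsilon>0. \tag{8}
$$

Consider a completed excursion $(t_0,t_1)$ with $\eta>0$. If $\chi\ge0$ on it, (8) applies throughout.

Otherwise, let $t_2$ be the last zero of $\chi$ in the excursion. It exists because $\chi(t_1)=q\tau(\phi(t_1))>0$. By Lemma 3, the evader is still turning at $t_2$ and $M(t_2)>0$. Lemma 4 then gives $r(t_2)\le r(t_0)$, and (8) applies on $[t_2,t_1]$.

On this last interval $\dot\chi\le q$. Also $\phi(t_1)\ge\lambda(t_1)\ge\Lambda\ge q(t_2-t_0)$. Therefore

$$
t_1-t_2\ge\tau(\phi(t_1))\ge\min\{\Lambda,\varepsilon\}\ge\frac{2\varepsilon\Lambda}{\pi}\ge\frac{\varepsilon}{k\pi}(t_2-t_0).
$$

In both cases $r(t_1)\le r(t_0)-c_1(t_1-t_0)$, where $c_1=c_0\varepsilon/(\varepsilon+k\pi)$.

Sum over the excursions, and use (8) on the set $\{\eta=0\}$. We obtain $r(t)\le D-c_1t$ whenever $\eta(t)=0$. So $\eta$ has no zero after time $D/c_1$, and at most one unfinished excursion remains. Its turning part lasts at most $k\pi$. The duration of its straight part with $\chi>0$ is bounded by (8), and that of its final run by Lemma 3.

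Hence, within a bounded time, either the evader crosses a boundary ray or $r$ reaches zero. In the latter case the transverse relative velocity $r\omega$ tends to zero. Indeed, either the relative velocity tends to zero, or the line of sight becomes parallel to its nonzero limit.

By (3) and (5), we have $|\chi|\le|\phi|$ and $|r\omega|\ge(1-\pi/4)|\sin\phi|$ at all times. Since $|\phi|\le\alpha<\pi$, both $\phi$ and $\chi$ tend to zero. The meeting is head-on, so the evader escapes. ∎

## 6 Motion strategy of the pursuer

In this section $k\ge1$ and $\mu>2$, so $q<1/2$. We first choose a small $\beta>0$ depending on $k$ and $\mu$. We then choose a small $\varepsilon\in(0,\beta/2]$ and set $\alpha=\pi-\varepsilon$.

The pursuer normally turns toward the evader. When a nearly head-on pass is imminent, it first turns away for time $\beta$.

### 6.1 Turning toward the evader

Let $b\in(0,1)$ be the minimum of $2\sin(T/2)-\sin T$ over $\pi/3\le T\le\pi/(1-q)$.

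**Lemma 5.** *Let $u=1$. Suppose that $y>0$ for small $t>0$, that $0\le\phi(0)\le\alpha$, and that $0<\Theta(0)\le\pi-2\varepsilon$. Suppose also that one of the following holds at $t=0$:*

*(i) $y=0$ and $0<x\le k\sin\Theta$;*

*(ii) $\Theta\ge\pi/2$, $x<0$ and $r<b$.*

*Then $y$ returns to zero. Until it does, $0<\phi\le\alpha$. When it does, $x>0$ and $|\Theta|<3\pi/4$.*

*Proof.* The angle $\Theta$ decreases at a rate between $1-q$ and $1+q$. It stays at or above $\pi/2$ for a time less than $\pi$, and during that time (1) gives

$$
\ddot y+y=1-k(2-v)\cos\Theta\ge1 .
$$

Since $\dot y(0)\ge0$ and $0\le y(0)<1$, we get $y\ge1-(1-y(0))\cos t>0$. So a return requires $\Theta<\pi/2$.

While $\Theta\ge0$, the state cannot cross $\phi=\alpha$, because there $r\omega=\sin\varepsilon-k\sin(\Theta+\varepsilon)\le0$. A return with $\Theta>0$ has $\dot y\le0$, and hence $x\ge k\sin\Theta>0$.

It remains to treat the case where $y>0$ on $(0,T)$ and $\Theta(T)=0$. Here $T\le\pi/(1-q)<2\pi$. Project the motion on the common heading at time $T$. Since $|\theta_e(t)-\theta_e(T)|\le(T-t)/2$,

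$$
x(T)\ge x(0)\cos T+y(0)\sin T+2k\sin\frac T2-\sin T .
$$

In case (ii) we have $T\ge\pi/3$, so the right side is positive by the choice of $b$. In case (i) it is clearly positive if $\cos T\ge0$. If $\cos T<0$, it is at least

$$
k\left(\cos T+2\sin\frac T2\right)-\sin T\ge1-\sin T>0 .
$$

At time $T+\sigma$, with $0\le\sigma\le\pi/2$, the same projection has derivative at least $k\cos(\sigma/2)-\cos\sigma\ge0$. It therefore stays positive, so $r>0$ and $\phi<\pi/2-\sigma$. Thus $\phi$ vanishes at some $\sigma<\pi/2$, and then $\Theta\ge-3\sigma/2>-3\pi/4$. ∎

### 6.2 The feint

Let $r_1=(2k+1)\beta$, and take $\Theta\in(-\pi,\pi]$. Consider a state with

$$
y=0,\qquad x=r_1,\qquad |\Theta|\ge3\pi/4,\qquad k|\sin\Theta|\le r_1. \tag{9}
$$

By reflection we may assume $\Theta>0$. In the *feint*, the pursuer applies $u=-1$ on $[0,\beta]$ and $u=1$ afterwards. The feint ends at the first zero of $y$ after time $6\beta$.

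**Lemma 6.** *For small enough $\beta$ and $\varepsilon$, the feint keeps $r>0$ and $|\phi|\le\alpha$. It ends with $y=0$, $x>0$ and $|\Theta|<3\pi/4$.*

*Proof.* Use the fixed frame that coincides with the pursuer's frame at time $0$. On $[0,6\beta]$, both $\theta_p$ and $\theta_e-\pi$ are $O(\beta)$, uniformly in the evader's control. Also $\theta_e\le\pi+qt$. Hence

$$
x_e-x_p=r_1-(k+1)t+O(\beta^3),\qquad y_e-y_p=O(\beta^2),\qquad y_e\ge-\frac{t^2}{2\mu}.
$$

On $[0,\beta]$ this gives $x>0$, so the evader is visible.

On $[\beta,6\beta]$ put $z=t-2\beta$. Then

$$
\theta_p=z,\qquad y_p=-\beta^2+\frac{z^2}2+O(\beta^4),\qquad x_e-x_p=-\beta-(k+1)z+O(\beta^3).
$$

Therefore

$$
y=(y_e-y_p)\cos z-(x_e-x_p)\sin z\ \ge\ \left(\frac14-\frac1{2\mu}\right)t^2+\left(k+\frac14\right)z^2-O(\beta^4).
$$

Since $\mu>2$, for small $\beta$ this is at least a positive multiple of $\beta^2$. As $r=O(\beta)$, we obtain $0<\phi\le\pi-\varepsilon$ for small $\varepsilon$.

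At $t=6\beta$ we have $x<0$, $r<b$ and $\pi/2\le\Theta\le\pi+3\beta-4\beta\le\pi-2\varepsilon$. Case (ii) of Lemma 5 completes the proof. ∎

### 6.3 The complete strategy

An *alarm* is a state with $y=0$, $0<x\le r_1$ and $|\Theta|\ge3\pi/4$. The pursuer applies the relay $u=\operatorname{sgn}y$ until an alarm occurs. It then performs a feint and resumes the relay.

**Proposition 2.** *Let $k\ge1$ and $\mu>2$. From every state with $y=0$ and $x>0$ that is not an alarm, this strategy keeps $r>0$ and $|\phi|\le\pi-\varepsilon$ forever.*

*Proof.* Let $t^*$ be the first time at which either an alarm occurs, or $y=0$ and $x\le0$.

Consider a maximal interval with $y>0$ that begins before $t^*$; intervals with $y<0$ are symmetric. At its start, $k\sin\Theta\ge x>0$. That state is not an alarm, so either $\Theta<3\pi/4$ or $\sin\Theta>r_1/k>2\varepsilon$. Case (i) of Lemma 5 applies. The evader stays visible, and the interval ends with $x>0$ and no alarm. This proves the claim if $t^*=\infty$.

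If $t^*<\infty$, it cannot be the end of such an interval. It is therefore a limit of earlier zeros of $y$, at which $x>0$ and there is no alarm. Hence $x(t^*)\ge0$. Also $k|\sin\Theta|\le x$ at $t^*$, since otherwise $y$ would be strictly monotone near $t^*$.

Suppose that $x(t^*)=0$. Then $\Theta(t^*)$ is $0$ or $\pi$. The value $\pi$ is impossible, because the nearby earlier zeros would be alarms. For the value $0$, put $W=x+\frac35y\sin\Theta$. Near $t^*$ we have $|\sin\Theta|\le1/6$ and $\cos\Theta+\frac35\sin^2\Theta\ge1$. Using $uy=|y|$ and $|v-u|\le3/2$, we get

$$
\begin{aligned}
\dot W&=k\left(\cos\Theta+\tfrac35\sin^2\Theta\right)-1+|y|-\tfrac35ux\sin\Theta+\tfrac35(v-u)\,y\cos\Theta\\
&\ge\tfrac1{10}\big(|y|-|x|\big)\ \ge\ -\tfrac1{10}|W|.
\end{aligned}
$$

Since $W>0$ at the earlier zeros of $y$, this contradicts $W(t^*)=0$.

So an alarm occurs at $t^*$, with $k|\sin\Theta|\le r_1$. For small $\beta$ this implies $|\Theta|>3\pi/4$. The nearby earlier zeros must then have $x>r_1$, and so $x(t^*)=r_1$.

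Thus (9) holds, and Lemma 6 returns the play to a state that satisfies our hypothesis. Each feint lasts at least $6\beta$, so induction covers all time. ∎

## 7 Solution of the decision problem

**Theorem 1.**

*(a) Let $k\ge1$, $\mu\le2$ and $0<\alpha<\pi$. The evader wins from every state with $r\ge11k(k+1)$, and from every state if $k>1$. There is a constant $C=C(k,\alpha)$ such that, from these states, the evader and the pursuer can respectively guarantee*

$$
t_f\le\frac{r(0)}{k+\cos\alpha}+C\qquad\text{and}\qquad t_f\ge\frac{r(0)}{k+\cos\alpha}-C .
$$

*(b) Let $k<1$ or $\mu>2$. There is $\alpha_0<\pi$ such that, for every $\alpha\in[\alpha_0,\pi)$, the pursuer wins from every state with $r\ge15(k+1)$.*

*Proof.* (a) Put $r_a=11k(k+1)$ and $q=1/(2k)$. If $r_a\le r\le2r_a$, Lemma 1(b) brings the evader to $\eta=0$ within time $11k$, with $r\le3r_a$. Proposition 1 then applies.

If $r>2r_a$, the evader first reaches $\chi=0$ and holds it until $r=r_a$. While it does so, $\dot r\le-(k+\cos\alpha)$. If $r<r_a$ and $k>1$, it goes straight and reaches $r=r_a$ within time $2r_a/(k-1)$. This proves the upper bound.

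For the lower bound we may assume $r(0)\ge15(k+1)$. The pursuer reaches $\phi=\alpha$ within time $4\pi$ and holds it until $r=2(k+1)$. While it does so, $\dot r\ge-(k+\cos\alpha)$.

(b) If $k<1$, take $\alpha_0=\arccos(-k)$. The strategy just described then gives $\dot r\ge0$ once $\phi=\alpha$, so it can be continued forever. If $k\ge1$ and $\mu>2$, the pursuer brings $\phi$ to zero and applies Proposition 2. ∎

At equal speeds, a second threshold decides whether the restriction to distant states is needed.

**Corollary 1.** *The evader wins from every state for every $\alpha\in(0,\pi)$ if and only if either $k>1$ and $\mu\le2$, or $k=1$ and $\mu<1$.*

*Proof.* By Theorem 1, only the case $k=1$ remains.

Let $\mu\ge1$. Place the evader straight ahead of the pursuer, with the same heading, at distance $d=\min\{\alpha,1\}$. The pursuer goes straight for time $d$ and then follows the evader's track. The track between the cars has length $d$ and curvature at most one, so $|\phi|\le d$ forever.

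Let $\mu<1$. The evader turns left at rate $q>1$, so $\vartheta=\Theta-\pi$ increases at rate at least $q-1$. Put $g(\phi)=\phi+\tau(\phi)/2$, and fix $\vartheta_0$ with $g(\alpha)<\vartheta_0<\pi$. Consider a time interval on which $\vartheta$, reduced modulo $2\pi$, runs from $-\vartheta_0$ to $\vartheta_0$.

Suppose the evader stays visible. Then $\eta=g(\phi)-\vartheta$ is positive near the start of this interval and negative near its end. It is continuous except at meetings of the cars. These are finite in number, because the relative velocity does not vanish.

Just before a meeting, $\phi\to\vartheta/2$ and $\eta\to-\vartheta/4$. If $\eta$ has been positive so far, then $\vartheta\le0$. A meeting with $\vartheta=0$ is an escape. Just after one with $\vartheta<0$, the bearing is close to $\pi+\vartheta/2$, and $\eta$ is still positive. Hence $\eta$ has a zero with $r>0$, and Proposition 1 applies. ∎

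The identical cars of [1] lie exactly on this second threshold. For every $\alpha<\pi$, the pursuer wins from some tail-chase states, while the evader wins from every state with $r\ge22$.

## 8 The decision problem for narrow cones

For $k\ge1$, Theorem 1 shows that the ratio $\mu$ needed by the pursuer at long range always exceeds $2$, and tends to $2$ as $\alpha\to\pi$. We now find its behavior as $\alpha\to0$. Define

$$
C_k=2^{1/k}\left(1-\frac1{4k^2}\right)\left(\frac{2k+1}{2k-1}\right)^{1/(2k)}\left(\frac{k(2k+1)}{k+1}\right)^{1+1/k}.
$$

**Theorem 2.** *Fix $k\ge1$ and $0<\delta<1$. For every sufficiently small $\alpha$:*

*(a) if $\mu\le(1-\delta)C_k\alpha^{-2-1/k}$, the evader wins from all sufficiently distant states;*

*(b) if $\mu\ge(1+\delta)C_k\alpha^{-2-1/k}$, the pursuer wins from all sufficiently distant states.*

The rest of this section proves the theorem. Increasing $q$ can only help the evader. So it suffices to take $\mu=K\alpha^{-2-1/k}$ with a fixed $K\ne C_k$.

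### 8.1 An approximate first integral

Let $m=k/(k+1)$ and $\rho=\alpha/q=kK\alpha^{-1-1/k}$. For $|\chi|<\pi$ put

$$
J=r^mf(\chi),\qquad f(\chi)=2\sin\frac\chi2\,\cos^{2m-1}\frac\chi2 .
$$

We have $f'(0)=1$ and $k\sin\chi\,f'=m(1+k\cos\chi)f$. Hence (2) gives

$$
\dot J=r^mf'(\chi)\left(v-\frac{\sin\phi}r\right)+m(1-\cos\phi)\frac Jr. \tag{10}
$$

The following number does not depend on $\alpha$:

$$
J^*=\frac1{k+1}\int_0^\rho s^m\left(\frac\alpha s-q\right)ds=\frac{k+1}{k(2k+1)}\,(kK)^m .
$$

On $(0,\pi)$ we have $f^{1/m}=2^{1/k}\sin\chi\,\tan^{1/k}(\chi/2)$. The logarithmic derivative of $\sin\chi\,f^{1/m}$ is $(2\cos\chi+1/k)/\sin\chi$. So this product is largest at $\chi^*=\arccos(-1/(2k))\le2\pi/3$. Evaluating it there gives

$$
\frac{k\sin\chi}{r}\le\frac{C_k}{K}\left(\frac{J^*}{J}\right)^{1/m},\qquad\text{with equality at }\chi=\chi^*. \tag{11}
$$

Fix a small $\zeta>0$, then a small $\chi_a>0$ with $(3k+3)^mf(\chi_a)<J^*/2$, and then let $\alpha$ be small. Two estimates hold while $|\phi|\le\alpha$.

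*The approach.* While $|\chi|\le\chi_a$ and $1\le r\le\rho$, the distance decreases and can serve as the independent variable. The ratio $f'/|\dot r|$ is close to $1/(k+1)$. The last term of (10) contributes an integrating factor between $1$ and $\rho^{\alpha^2}=1+o(1)$. So, between distances $r<r'$,

$$
J(r)=w_0J(r')+\frac1{k+1}\int_r^{r'}w(s)\,s^m\left(v-\frac{\sin\phi}{s}\right)ds, \tag{12}
$$

where $w_0$ and $w(s)$ lie in $[1-\zeta,1+\zeta]$.

*The pass.* While $\chi_a\le\chi\le5\pi/6$ and $r\le2\rho$, we have $|rv|\le2\alpha$. Equations (2) and (10) then give

$$
r\dot\chi=k\sin\chi+O(\alpha)>0,\qquad \frac{d\log J}{d\chi}=O(\alpha). \tag{13}
$$

### 8.2 The evader's strategy

Let $K<C_k$. The evader reaches $\chi=0$ and holds it until $r=\rho$, as Lemma 1 allows. It then applies $v=-q\operatorname{sgn}\chi$ until $|\chi|=\chi_a$. If $r$ reaches zero first, then $\cos\Theta<0$ and the evader escapes.

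Otherwise we may assume $\chi=\chi_a$. At that moment $J\le(1+\zeta)J^*$. For $r\le1$ this follows from the choice of $\chi_a$. For $r>1$ it follows from (12), applied from the last zero of $\chi$.

The evader now goes straight. Suppose that it stays visible. By (13), $J$ changes by a factor $1+O(\alpha)$, so $r$ stays between two positive bounds. Hence $\chi$ increases to $5\pi/6$ in finite time, with $J\le(1+2\zeta)J^*$.

For small $\zeta$, the equality case of (11) gives $-\omega\ge1+c$ on an interval $I$ of values of $\chi$ around $\chi^*$. Here $I$ and $c>0$ do not depend on $\alpha$. On $I$,

$$
\frac{d\phi}{d\chi}=\frac{\omega-u}{-\omega}\le-\frac{c}{1+c}.
$$

So $\phi$ decreases by at least $c|I|/(1+c)$, which exceeds $2\alpha$ for small $\alpha$. This contradiction proves (a).

### 8.3 The pursuer's strategy

Let $K>C_k$. The pursuer reaches $\phi=0$ and holds it until $r=\rho$, if that ever happens. By reflection, assume $0\le\chi\le\pi$ at that moment.

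If $\chi<\chi_a$, the pursuer steers $\phi$ to $-\alpha$ and holds it there. As soon as $\chi=\chi_a$, it steers $\phi$ back to zero. The first change of bearing takes time at most $2\alpha$ and contributes $o(1)$ to (12). Hence, while $|\chi|\le\chi_a$ and $r\ge3(k+1)$,

$$
J\ge\frac{1-\zeta}{k+1}\int_r^\rho s^m\left(\frac\alpha s-q\right)ds-o(1)\ \ge\ \max\{0,\ (1-\zeta)J^*-\alpha r^m\}-o(1).
$$

So $\chi$ cannot reach $-\chi_a$, and $r^m(f(\chi)+\alpha)\ge(1-\zeta)J^*-o(1)$. By the choice of $\chi_a$, the angle $\chi$ reaches $\chi_a$ while $r>3(k+1)$, and then $J\ge(1-2\zeta)J^*$. Lemma 1(a) shows that all these maneuvers are feasible.

If instead $\chi_a\le\chi\le5\pi/6$ when $r=\rho$, the same bound on $J$ holds at once, because $\rho$ is large.

From then on the pursuer holds $\phi=0$. We check that this is feasible while $r\le2\rho$. As long as $\chi\le5\pi/6$, (13) gives $J\ge(1-3\zeta)J^*$. For small $\zeta$, (11) then gives $|\omega|<1$.

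Once $\chi\ge5\pi/6$, the state lies in the set

$$
|\chi-\pi|\le\pi/6,\qquad k|\sin\chi|\le r .
$$

The first inequality is preserved by (13) and its reflection. On the boundary $k\sin\chi=r$,

$$
\frac{d}{dt}(k\sin\chi-r)=1+k(2+v)\cos\chi<0
$$

for small $q$, and the other boundary is symmetric. So the set is invariant. On it $|\omega|\le1$ and $\dot r\ge-\sin^2\chi\ge-r^2$, so $r$ stays positive.

If $r$ reaches $2\rho$, the pursuer keeps $\phi=0$ until $r=\rho$ again, and then repeats the procedure. Each cycle takes time at least $\rho/(k+1)$, so the strategy covers all time. This proves (b). ∎

## 9 Conclusions and future work

We found the exact condition under which one Dubins car escapes every conic sensor carried by another. At long range it must be at least as fast and have at least half of the lateral acceleration. Against such an evader, enlarging the field of view delays the escape but cannot prevent it. Against an evader that is at least as fast, narrowing the cone raises the required acceleration ratio like $\alpha^{-2-1/k}$.

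Several questions remain. For $k\ge1$, we obtained the critical ratio in the limits $\alpha\to\pi$ and $\alpha\to0$, but not at intermediate angles. We did not determine the narrowest cone that suffices against a slower evader, nor the bounded term in the escape time. Our evader may escape by passing through the pursuer's position, so vehicles with bodies need a separate analysis. Finally, the rearrangement argument is planar, and we do not know the corresponding threshold in three dimensions.
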